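# A HIT-AND-RUN ALGORITHM FOR THE SELECTION OF NEARLY OPTIMAL SUBSYSTEMS OF LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

A bounded, full dimensional system of $m$ linear inequalities in $d$ variables is to be replaced by a small subsystem whose feasible region has as little volume as possible. A hit-and-run algorithm is presented that, for $k>d$ and $0<\varepsilon\le 1$, finds in randomized polynomial time $O(k\log(2/\varepsilon))$ inequalities whose region has at most $(1+\varepsilon)^d$ times the volume attainable with the best $k$. The worst case loss from keeping $r$ inequalities is determined up to a factor $C^d$ for all $2d\le r\le m$. For $r=2d$ this yields the optimal order $(Cd)^{d/2}$ in the volume version of Helly's theorem. Both results rest on a correlation inequality: halfspaces that exclude probabilities $p_i\le 1/6$ of a log-concave distribution jointly retain probability at least $\exp(-20\sum p_i)$. A stopping rule with a volume guarantee is given for searches based on independent uniform points.

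*Key words:* System of linear inequalities, redundancy, hit-and-run algorithms, volume, quantitative Helly theorem, correlation inequality, stopping rule.

## 1. Introduction

The *redundant* inequalities of a linear system can be removed by solving one linear program per inequality, and Clarkson (1994) showed how to keep these programs small. Berbee et al. (1987) proposed a cheaper preprocessor: run a random walk in the feasible region $S$, and keep the constraints that are hit by its search directions. The convergence of such *hit-and-run* walks is now well understood (Lovász and Vempala, 2006; Kook and Vempala, 2026).

The value of the resulting list of constraints is much less clear. Berbee et al. observed very small hitting probabilities even in small systems, so a practical run must be expected to end with an incomplete list. Their Bayesian rule estimates *how many* constraints are missing. It does not say how much the region grows when they are omitted, or whether a much shorter list would have done as well.

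We study these questions with volume as the measure of quality. For a set $W$ of constraints, let $S_W\supseteq S$ be the region that they define, and put

$$\rho(W)=\left(\frac{\operatorname{vol}S_W}{\operatorname{vol}S}\right)^{1/d}.\tag{1}$$

Throughout, $S\subset\mathbb R^d$ is bounded and full dimensional, logarithms are natural, and $c,C$ denote positive absolute constants whose values may vary.

The worst case of (1) for $|W|=2d$ is the subject of the *quantitative Helly theorem* of Bárány, Katchalski and Pach (1982). Naszódi (2016) proved that $\rho\le Cd^2$ can be achieved and that $\rho\ge c\sqrt d$ may be unavoidable. The best upper bounds known to us are those of Brazitikos (2017): $Cd^{3/2}$ for $2d$ constraints, and $Cd$ for $O(d)$ constraints. Reisner et al. (2001) studied the deletion of facets when their number is exponential in $d$. When quality is measured by containment instead of volume, Barvinok (2014) gave worst case bounds for symmetric bodies, and Clarkson (1993) gave an algorithm that exceeds the optimal number $k$ of facets by a factor $O(d\log k)$.

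We obtain two main results. First, a hit-and-run algorithm competes with the best subsystem of *every* given system. In randomized polynomial time it finds $O(k\log(2/\varepsilon))$ constraints for which $\rho$ is within a factor $1+\varepsilon$ of the best value for $k$ constraints (Theorem 4). For fixed $\varepsilon$ the number of constraints is thus within a constant factor, in every dimension.

Second, for all $2d\le r\le m$, the best value of $\rho$ that can be guaranteed with $r$ out of $m$ constraints is, up to an absolute constant factor,

$$R(m,r,d)=\left(1+\frac{\min\{d,\log(m/d)\}}{\log(r/d)}\right)^{1/2}\tag{2}$$

(Theorem 5). In particular, the order in the quantitative Helly theorem is $\sqrt d$.

The main difficulty is that a sample from $S_W$ only shows how much each omitted constraint cuts off by itself. Once these fractions add up to more than 1, the union bound says nothing about their joint effect. For Gaussian distributions and symmetric slabs, the inequality of Šidák (1967) supplies the missing estimate. We prove a substitute for arbitrary log-concave distributions and halfspaces that each exclude probability at most $1/6$ (Theorem 3). We have not found this inequality in the literature.

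The algorithm is described in Section 2, the inequality is proved in Section 3, and the two main results follow in Section 4. Section 5 returns to the termination problem of Berbee et al., and Section 6 contains concluding remarks.

## 2. The hit-and-run algorithm

Consider a system

$$a_i^Tx\le b_i\qquad(i=1,\dots,m)\tag{3}$$

with $x\in\mathbb R^d$, $d\ge2$ and $a_i\neq0$. We assume that no two constraints define the same halfspace.

A probability measure is *log-concave* if it is a point mass or has a log-concave density on the affine hull of its support. We use the following standard facts.

(F1) Log-concavity is preserved by affine maps, convolution and weak limits. Marginals of log-concave functions are log-concave. In particular, the tail $G(t)=\Pr\{\xi>t\}$ of a real log-concave variable is log-concave (Prékopa, 1973; Borell, 1974).

(F2) If such a variable is not constant and has mean 0, then $G(0)\ge1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007). Hence, if $G(b)\le\eta<1/e$, then $b>0$ and, by (F1),

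$$G(tb)\le G(b)\,(e\eta)^{t-1}\qquad(t\ge1).\tag{4}$$

(F3) A log-concave density $f$ on $\mathbb R^q$ with centroid $z$ and entropy $h(f)=-\int f\log f$ satisfies $\sup f\le e^qf(z)$ and $\sup f\le e^{q-h(f)}$ (Fradelizi, 1997; Bobkov and Madiman, 2011).

Suppose that $S_W$ is bounded. The *violation probability* $p_i(W)$ is the fraction of the volume of $S_W$ that violates constraint $i$.

A *search* in $S_W$ draws two independent uniform points $X,X'$ and reports the constraint of $W$ first hit by the ray from $X$ through $X'$. The probability that constraint $i$ is reported is its *hitting probability* $\theta_i(W)$.

These probabilities have a simple form. Let $F_i$ be the face of $S_W$ on the $i$-th hyperplane, and $\sigma_i$ its $(d-1)$-dimensional volume. Up to a null set, constraint $i$ is hit if and only if $X'$ lies in the pyramid with apex $X$ and base $F_i$. The volume of this pyramid is affine in $X$. Hence

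$$\theta_i(W)=\frac{\sigma_i\,\beta_i}{d\operatorname{vol}S_W},\tag{5}$$

where $\beta_i$ is the distance from the centroid of $S_W$ to the hyperplane. According to the following theorem, a constraint that is seldom hit can safely be deleted.

**Theorem 1.** *Let $S_W$ be bounded, $i\in W$ and $y=d\,\theta_i(W)<1/e$. Then*

$$\operatorname{vol}S_{W\setminus\{i\}}\le\left(1+\frac{y}{\log(1/(ey))}\right)\operatorname{vol}S_W,\tag{6}$$

*where the fraction is read as 0 if $y=0$. In particular, $S_{W\setminus\{i\}}$ is bounded.*

**Proof.** If $y=0$, the constraint defines no facet and is redundant in $W$. Let $y>0$. Place the origin at the centroid of $S_W$ and take $\|a_i\|=1$, so that $b_i=\beta_i$.

Let $\phi(t)$ be the $(d-1)$-dimensional volume of $S_{W\setminus\{i\}}\cap\{a_i^Tx=t\}$, divided by $\operatorname{vol}S_W$. These sections are bounded, since a recession direction parallel to them would be one of $S_W$. By (F1), $\phi$ is log-concave, and by (5), $\phi(\beta_i)=y/\beta_i$.

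By (F2), $\int_0^{\beta_i}\phi\ge1/e$. So there is a $t_0\in[0,\beta_i)$ with $\phi(t_0)\ge1/(e\beta_i)$. Log-concavity now gives

$$\phi(\beta_i+u)\le\frac y{\beta_i}\,(ey)^{u/\beta_i}\qquad(u\ge0),$$

and integration over $u$ yields (6). A full dimensional convex set of finite volume is bounded. □

The algorithm deletes constraints that are seldom hit and restores constraints that are often violated. The idea of alternating additions and deletions comes from the cutting plane method of Vaidya (1996). Cuts guided by a random walk were used by Bertsimas and Vempala (2004).

The parameters are integers $r$ and $T$ with $120d\le r<m$ and $T\ge0$, and a sample size $n$.

*Step 0:* Set $W:=\{1,\dots,m\}$.

*Step 1:* As long as $|W|>r$, carry out $n$ searches in $S_W$ and delete from $W$ a constraint that is hit least often.

*Step 2:* Generate $n$ uniform points in $S_W$. If some constraint is violated by a fraction of at least $5d/r$ of them, add one such constraint to $W$ and go to Step 1.

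*Step 3:* Repeat $T$ times: generate $n$ uniform points in $S_W$, and add to $W$ a constraint that is violated most often, if any is violated.

Fix $0<\varepsilon\le1$ and put $\gamma=\varepsilon/(2m)$. We call a run *accurate* if every observed frequency is within $\gamma$ of the corresponding probability $\theta_i(W)$ or $p_i(W)$.

**Theorem 2.** *In an accurate run, $S_W$ remains bounded and at most $2m+T$ samples of size $n$ are drawn. On entering Step 3,*

$$|W|=r\qquad\text{and}\qquad p_i(W)\le6d/r\quad(i=1,\dots,m).\tag{7}$$

**Proof.** If $|W|=j>r$, the smallest hitting probability is at most $1/j$. The deleted constraint therefore has hitting probability at most $1/j+2\gamma\le2/j$. Since $2d/j\le1/60$, Theorem 1 shows that $\log\operatorname{vol}S_W$ increases by at most $2d/j$. Thus, on first entering Step 2, it exceeds $\log\operatorname{vol}S$ by at most $2d\log(m/r)$.

Since $\gamma\le d/r$, a constraint added in Step 2 has violation probability at least $4d/r$. Its addition decreases $\log\operatorname{vol}S_W$ by at least $4d/r$, and the next deletion increases it by at most $2d/r$. As $S_W\supseteq S$, there are at most $r\log(m/r)\le m/e$ such exchanges. Steps 1 and 2 hence draw at most $m-r+1+2m/e\le2m$ samples.

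When Step 2 adds nothing, every violation probability is at most $5d/r+\gamma\le 6d/r$. □

We conclude this section with the running time, counting arithmetic operations on real numbers. Let the data be rational. After ellipsoidal rounding, hit-and-run generates a point of $S_W$ within total variation distance $\zeta$ of uniform in time polynomial in the input length and $\log(1/\zeta)$ (Grötschel et al., 1988; Lovász and Vempala, 2006). Given $0<\delta<1$, take

$$n=\left\lceil\frac1{2\gamma^2}\log\frac{4m(2m+T)}\delta\right\rceil,\qquad\zeta=\frac\delta{4n(2m+T)}.\tag{8}$$

Abort if $S_W$ becomes unbounded or more than $2m+T$ samples are called for. By Hoeffding's inequality and a union bound, the run is accurate with probability at least $1-\delta$. Its time is polynomial in the input length, $T$, $1/\varepsilon$ and $\log(1/\delta)$.

## 3. The probability left by shallow cuts

In this section we show that halfspaces which each exclude little probability leave about as much as independent events would, up to a constant in the exponent.

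**Theorem 3.** *Let $\mu$ be a log-concave probability measure on $\mathbb R^d$. Let $H_1,\dots,H_m$ be closed halfspaces whose complements have probabilities $p_i=\mu(H_i^c)\le1/6$. Then*

$$\mu(H_1\cap\dots\cap H_m)\ge\exp\Big(-20\sum_{i=1}^mp_i\Big).\tag{9}$$

The proof alternates two reductions. The first lowers the dimension to $O(\sum p_i)$, and the second halves $\sum p_i$ at a cost that is exponential in the dimension.

The first reduction is an extremal argument of the kind used for localization by Fradelizi and Guédon (2006). There, every side condition costs one dimension. We pay only for the conditions that are tight, a device familiar from discrepancy theory (Beck and Fiala, 1981; Lovett and Meka, 2015).

**Proof.** Put $\tau=0.18$, so that $1/6<\tau<1/(2e)$. For $s\ge0$, let $g(s)$ be the infimum of $\mu(\bigcap H_i)$ over all dimensions, all compactly supported log-concave $\mu$, and all finite families of closed halfspaces such that

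$$\mu(H_i^c)\le\tau\ \text{ for all } i,\qquad\sum_i\mu(H_i^c)\le s.\tag{10}$$

It suffices to prove that $g(s)\ge e^{-20s}$. The general case then follows by conditioning $\mu$ on a ball and letting its radius tend to infinity.

Fix $\mu$ and $H_i=\{a_i^Tx\le b_i\}$ satisfying (10). Write $A=\bigcap H_i$, and for $\kappa>0$ let

$$U=\{x: a_i^Tx<b_i+\kappa\ \text{ for all } i\}.$$

Let $M$ be the set of log-concave probability measures on the convex hull of the support of $\mu$ that satisfy (10).

The sets $H_i^c$ and $U$ are open, so their probabilities are lower semicontinuous under weak convergence. Together with (F1), this shows that $M$ is compact, and that the measures in $M$ which minimize the probability of $U$ form a nonempty compact set. Among these minimizers choose $\nu$ whose centroid $z$ has maximal norm. Let $q$ be the dimension of its support. We establish two propositions.

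(i) *$q\le6s+1$.*

Let $I=\{i:\nu(H_i^c)=\tau\}$. By (10), $|I|\le s/\tau\le6s$. Suppose that $q>|I|+1$. Then there is a vector $v\ne0$, parallel to the affine hull of the support, that solves the $|I|+1$ homogeneous linear equations

$$\int_{H_i^c}v^T(x-z)\,\nu(dx)=0\quad(i\in I),\qquad\sum_{i=1}^m\int_{H_i^c}v^T(x-z)\,\nu(dx)=0.\tag{11}$$

For small $t>0$ define

$$\nu_\pm(dx)=\big(1\pm t\,v^T(x-z)\big)\,\nu(dx).$$

These are probability measures. They are log-concave, because a positive affine function is log-concave. By (11), they have the same value as $\nu$ in each tight condition of (10) and in the sum. The remaining conditions are strict for $\nu$ and survive for small $t$. Hence $\nu_\pm\in M$.

Since $\nu=(\nu_++\nu_-)/2$, both measures minimize the probability of $U$. Their centroids are $z\pm t\Sigma v$, where $\Sigma$ is the covariance matrix of $\nu$, and $\Sigma v\ne0$. One of these centroids has larger norm than $z$. This contradiction proves (i).

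(ii) *$\nu(A)\ge(2\sqrt e)^{-q}g(s/2)$.*

Move the origin to $z$. If $a_i^Tx$ is not constant under $\nu$, then (4) with $t=2$ and $e\tau<1/2$ gives

$$\nu\{a_i^Tx>2b_i\}\le\tfrac12\,\nu\{a_i^Tx>b_i\}.$$

If it is constant, then $b_i\ge0$ and both sides vanish. So the halfspaces $2H_i$ satisfy (10) for $\nu$ with $s/2$ in place of $s$, and $\nu(2A)\ge g(s/2)$.

If $q=0$, then $\nu(A)=1$ and we are done. Otherwise let $f$ be the density of $\nu$ on the linear hull of its support. By log-concavity and (F3),

$$f(x/2)\ge\sqrt{f(0)f(x)}\ge e^{-q/2}f(x).$$

Integrating within this hull, we obtain

$$\nu(A)=2^{-q}\int_{2A}f(x/2)\,dx\ge(2\sqrt e)^{-q}\,\nu(2A),$$

which proves (ii).

Now $\mu(U)\ge\nu(U)\ge\nu(A)$, and $\log(2\sqrt e)<1.2$. Letting $\kappa\downarrow0$ and taking the infimum, we conclude from (i) and (ii) that

$$g(s)\ge e^{-1.2(6s+1)}\,g(s/2).\tag{12}$$

For $s\le1/2$ the union bound gives $g(s)\ge1-s\ge e^{-2s}$. For $s>1/2$ we have $1.2(6s+1)\le10s$, so that (12) and $g(s/2)\ge e^{-10s}$ imply $g(s)\ge e^{-20s}$. Induction on the number of halvings completes the proof. □

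Applied to the uniform distribution on a bounded region $S_W$, Theorem 3 says the following. If $V$ is any set of constraints with $p_i(W)\le1/6$ for all $i\in V$, then

$$\log\frac{\operatorname{vol}S_W}{\operatorname{vol}S_V}\le\log\frac{\operatorname{vol}S_W}{\operatorname{vol}S_{W\cup V}}\le20\sum_{i\in V}p_i(W).\tag{13}$$

## 4. The quality of the subsystem

We first compare the algorithm with the best subsystem of the given system. Inequality (13) takes the place of submodularity in the greedy argument of Nemhauser et al. (1978).

**Theorem 4.** *Let the system (3) have rational data, and let $k>d$, $0<\varepsilon\le1$ and $0<\delta<1$. In time polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$, one can find a set $W$ such that, with probability at least $1-\delta$,*

$$|W|\le120k+\lceil40k\log(2/\varepsilon)\rceil\qquad\text{and}\qquad\rho(W)\le(1+\varepsilon)\min_{|V|\le k}\rho(V).\tag{14}$$

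**Proof.** If $m\le120k$, keep all constraints. Otherwise run the algorithm with $r=120k$, $T=\lceil40k\log(2/\varepsilon)\rceil$ and the sample size (8), and suppose that the run is accurate. The bound on $|W|$ is then clear.

Fix $V$ with $|V|\le k$ and $S_V$ bounded, and put $\Delta=\log(\operatorname{vol}S_W/\operatorname{vol}S_V)$. On entering Step 3, (7) and (13) give

$$\Delta\le20k\cdot6d/r=d,$$

and $\Delta$ does not increase afterwards.

Consider an iteration of Step 3 with $\Delta\ge\varepsilon d/2$. Some $i\in V$ has $p_i(W)\ge\Delta/(20k)$. This follows from (13) if all these probabilities are at most $1/6$, and from $\Delta\le d<k$ otherwise. Moreover,

$$2\gamma=\varepsilon/m\le\Delta/(40k).$$

So a constraint is added, and its violation probability is at least $\Delta/(40k)$. The new value of $\Delta$ is therefore at most $(1-1/(40k))\Delta$.

After $T$ iterations we have $\Delta\le\max\{\varepsilon d/2,\ de^{-T/(40k)}\}=\varepsilon d/2$. Hence $\rho(W)\le e^{\varepsilon/2}\rho(V)\le(1+\varepsilon)\rho(V)$. □

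Replacing $\varepsilon$ by $\varepsilon/(2d)$ gives $O(k\log(2d/\varepsilon))$ constraints whose volume itself is at most $1+\varepsilon$ times the optimum for $k$.

Some constant factor in the number of constraints is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. To see this, take a cubic graph with edge set $E$ and minimum vertex cover size $\tau_0\ge|E|/3$. Impose $x_e\ge0$ for every edge and $\sum_{e\ni v}x_e\le1$ for every vertex. A subsystem is bounded exactly when it contains all sign constraints and a vertex cover.

With $k=|E|+\tau_0$, any bounded subsystem of size at most $(1+c)k$ thus yields a cover of size at most $(1+4c)\tau_0$. For small $c$, finding such a cover is NP-hard (Alimonti and Kann, 2000).

We now turn to the worst case. Recall the quantity $R=R(m,r,d)$ defined in (2).

**Theorem 5.** *Let $2d\le r\le m$.*

(a) *Every system (3) has a subsystem with $|W|\le r$ and $\rho(W)\le CR$.*

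(b) *There is a system (3) in which every subsystem with $|W|\le r$ has $\rho(W)\ge cR$.*

(c) *If $r\ge3d$, every system (3) also has a subsystem with $|W|\le r$ and*

$$\rho(W)\le\frac{\log(m/(ed))}{\log(r/(ed))}.\tag{15}$$

**Proof.** We use the following consequence of linear programming duality: an inequality that is valid on a polytope $S_W$ is implied by at most $d$ constraints of $W$. We also use the fact that the unit sphere of any $q$-dimensional normed space has a $1/2$-net with at most $5^q$ points.

*Part (a) for $r\ge120d$.* The case $r=m$ is trivial, so let $r<m$. Running Steps 0 to 2 with exact probabilities in place of frequencies, we obtain a set $W$ that satisfies (7). Put

$$\eta=6d/r\le1/20,\qquad\lambda=\log\frac1{e\eta}.$$

Then $\lambda\ge0.4\log(r/d)>1$. Place the origin at the centroid of $S_W$. By (F2), all $b_i$ are positive, and we scale the constraints so that $b_i=1$.

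Let $X_1,X_2,\dots$ be independent and uniform in $S_W$, and fix a constraint $i$. By (4), the variable $Y_j=\max\{a_i^TX_j-1,0\}$ satisfies $\Pr\{Y_j>u\}\le\eta e^{-\lambda u}$ for $u\ge0$. Hence

$$Ee^{\lambda Y_j/2}\le1+\eta\le e^{\lambda/4}.$$

For the log-concave vector $Z=(X_1+\dots+X_l)/(2l)$, Markov's inequality gives

$$\Pr\{a_i^TZ>1\}\le\Pr\{Y_1+\dots+Y_l>l\}\le e^{-\lambda l/4}.\tag{16}$$

Let $V$ be any set of constraints with $S_V$ bounded, so that $|V|>d$. Choose

$$l=\left\lceil\frac4\lambda\log\frac{20|V|}d\right\rceil.$$

The probability in (16) is then at most $d/(20|V|)$. Theorem 3 yields $\Pr\{Z\in S_V\}\ge e^{-d}$.

On the other hand, $Z$ is spread out. The entropy power inequality (Cover and Thomas, 2006) states that $e^{2h/d}$ is superadditive over sums of independent vectors with densities. It follows that

$$h(Z)\ge\log\operatorname{vol}S_W-d\log(2\sqrt l).$$

By (F3), the density of $Z$ is at most $(2e\sqrt l)^d/\operatorname{vol}S_W$. Comparing the two estimates, we obtain

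$$\left(\frac{\operatorname{vol}S_W}{\operatorname{vol}S_V}\right)^{1/d}\le2e^2\sqrt l\le C\left(1+\frac{\log(|V|/d)}{\log(r/d)}\right)^{1/2}.\tag{17}$$

Taking for $V$ the whole system proves (a) if $\log(m/d)\le d$.

For larger $m$ we choose $V$ differently. Place the origin in $S$, and let $D=S-S\supseteq S$. Take a $1/2$-net of the unit sphere of the norm dual to the norm with unit ball $D$. The inequalities $u^Tx\le1$, with $u$ in the net, are valid on $S$, and together they imply $x\in2D$. Each is implied by at most $d$ constraints of (3).

This gives a set $V$ with $|V|\le d\,5^d$ and $S_V\subseteq2D$. Rogers and Shephard (1957) proved that $\operatorname{vol}D\le\binom{2d}d\operatorname{vol}S$, so $\rho(V)\le8$. Now (17) gives $\rho(W)\le CR$.

*Part (a) for $2d\le r<120d$.* Since $R$ decreases in $r$, the previous case provides a set $W_0$ with $j=|W_0|\le120d$ and $\rho(W_0)\le CR$. If $m\le120d$, we take the whole system for $W_0$. It remains to select $2d$ of these constraints at the cost of a constant factor in $\rho$.

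Place the origin at the maximizer of $\sum_{i\in W_0}\log(b_i-a_i^Tx)$, and scale so that $b_i=1$ for $i\in W_0$. Optimality gives $\sum_{i\in W_0}a_i=0$. The slacks $s_i=1-a_i^Tx$, $i\in W_0$, therefore add up to $j$.

Let $A$ be the matrix with rows $a_i^T$, $i\in W_0$. Let $B\subset W_0$ index a $d\times d$ submatrix whose determinant has maximal absolute value $\Gamma$. The inequality $\sum_{i\in B}s_i\le j$ is valid on $S_{W_0}$, and so it is implied by a set $B'\subseteq W_0$ of at most $d$ constraints. Hence $S_{B\cup B'}$ lies in a simplex, and

$$\operatorname{vol}S_{B\cup B'}\le\frac{j^d}{d!\,\Gamma}\le\frac{(ej/d)^d}\Gamma.\tag{18}$$

The region $S_{W_0}$ contains $\{x:\|Ax\|_\infty\le1\}$. Every $d$-dimensional central section of $[-1,1]^j$ has volume at least $2^d$ (Vaaler, 1979). With the Cauchy–Binet formula, this gives

$$\operatorname{vol}S_{W_0}\ge\frac{2^d}{\sqrt{\det A^TA}}\ge\frac{2^d}{\binom jd^{1/2}\,\Gamma}.\tag{19}$$

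Since $\binom jd\le(ej/d)^d$ and $j\le120d$, the quotient of (18) and (19) is at most $C^d$. Thus $W=B\cup B'$ proves (a).

*Part (b).* This part is essentially known from the volume estimates of Carl and Pajor (1988) and Gluskin (1989); we include the short argument. Since $\rho\ge1$ always, we may assume that $m\ge5d$, and it suffices to prove $\rho(W)^2\ge c\min\{d,\log(m/d)\}/\log(r/d)$.

Let $q=\min\{d,\lfloor\log_5(m/d)\rfloor\}$. Split the coordinates into $\lceil d/q\rceil$ blocks of nearly equal size; each size lies between $q/3$ and $q$. In each block impose $u^Tx\le1$ for all $u$ in a $1/2$-net of the Euclidean unit sphere. This uses at most $d\,5^q\le m$ constraints. Add further constraints $u^Tx\le1$ with $\|u\|=1$ until there are $m$.

The region $S$ lies in a product of balls of radius 2, so $(\operatorname{vol}S)^{1/d}\le C/\sqrt q$.

Let $Z$ be a centred Gaussian vector with covariance matrix $\sigma^2I$, where $\sigma^{-2}=2\log(20r/d)$. It violates each constraint with probability at most $d/(20r)$. If $|W|\le r$, Theorem 3 gives $\Pr\{Z\in S_W\}\ge e^{-d}$. As the density of $Z$ is at most $(2\pi\sigma^2)^{-d/2}$, we get $(\operatorname{vol}S_W)^{1/d}\ge\sqrt{2\pi}\,\sigma/e$. This proves (b).

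*Part (c).* Repeatedly delete a constraint with the smallest hitting probability. When $j>r$ constraints remain, Theorem 1 applies with $y\le d/j$. So $\log\rho$ increases by at most

$$\frac1{j\log(j/(ed))}\le\int_{j-1}^j\frac{dt}{t\log(t/(ed))}.$$

Summation over $j=r+1,\dots,m$ gives (15). □

For $r\ge120d$, the proof shows that the subsystem in (a) is the one produced by Steps 0 to 2 in any accurate run. Part (c) shows that in every system about $ed\,(m/(ed))^{1/(1+\varepsilon)}$ constraints, or $3d$ if that is larger, suffice for $\rho\le1+\varepsilon$.

**Corollary.** *If a finite family of convex sets in $\mathbb R^d$ has an intersection of volume 1, then some subfamily of at most $2d$ sets has an intersection of volume at most $(Cd)^{d/2}$. This is optimal up to the value of $C$.*

**Proof.** The intersection is bounded and has interior points. Its closure is therefore the intersection of countably many closed halfspaces, each of which contains a member of the family. Finitely many of these halfspaces define a polytope of volume at most 2.

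If there are more than $2d$ of them, apply Theorem 5(a) with $r=2d$, for which $R\le C\sqrt d$. Then replace each selected halfspace by a member that it contains. Optimality follows from Theorem 5(b) with $m=d\,5^d$. □

## 5. A stopping criterion

We return to the procedure of Berbee et al., in which one searches in $S$ itself and keeps every constraint that is hit. All these constraints are nonredundant. In this section the searches are those of Section 2, with independent uniform points, and $\theta_i$ denotes the hitting probability in the full system.

The next theorem shows that the total hitting probability of the missing constraints controls the missing volume. No assumption on the shape of $S$ is needed.

**Theorem 6.** *Let $0<\varepsilon\le1$, and let $W$ be any set of constraints such that*

$$\eta:=\sum_{i\notin W}\theta_i\le\eta_0:=\frac\varepsilon{10d\log(4m/\varepsilon)}.\tag{20}$$

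*Then $\operatorname{vol}S_W\le(1+\varepsilon)\operatorname{vol}S$.*

**Proof.** Place the origin at the centroid of $S$ and scale so that $b_i=1$. For $t>0$ define

$$S(t)=\{x\in S_W:a_i^Tx\le t\ \text{ for all } i\notin W\},\qquad F(t)=\operatorname{vol}S(t).$$

The function $F$ is finite and log-concave, hence continuous. We have $F(1)=\operatorname{vol}S$, and $F(t)\to\operatorname{vol}S_W$ as $t\to\infty$.

The set $S(1)\setminus S(1-\kappa)$ is covered by the caps $S\cap\{a_i^Tx>1-\kappa\}$, $i\notin W$. So the left derivative of $F$ at 1 is at most $\sum_{i\notin W}\sigma_i/\|a_i\|$, which equals $d\eta F(1)$ by (5). By log-concavity,

$$F(t)\le e^{d\eta t}F(1)\qquad(t\ge1).\tag{21}$$

Suppose that the assertion fails. Choose $u>1$ with $F(u)=(1+\varepsilon)F(1)$, and let $X$ be uniform in $S(u)$. For $i\notin W$ put $G(t)=\Pr\{a_i^TX>t\}$.

Since $S$ fills at least half of $S(u)$, we have $G(1)\le1/2$. By (F2) applied to $S$, we also have $G(0)-G(1)\ge1/(2e)$. Hence

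$$G(1)/G(0)\le e/(e+1)<e^{-1/4},$$

and log-concavity gives $G(t)\le e^{-t/4}$ for $t\ge1$.

For $t=4\log(4m/\varepsilon)$, the union bound now yields

$$F(t)\ge(1-\varepsilon/4)F(u)\ge(1+\varepsilon/2)F(1).$$

But (20) and (21) give $F(t)\le e^{0.4\varepsilon}F(1)<(1+\varepsilon/2)F(1)$, a contradiction. □

This leads to the following rule. When $w$ distinct constraints have been found, stop as soon as

$$N(w)=\left\lceil\frac1{\eta_0}\log\frac{(w+1)(w+2)}\delta\right\rceil\tag{22}$$

consecutive searches reveal no new one.

If the current list violates (20), the probability of stopping with it is at most $(1-\eta_0)^{N(w)}\le\delta/((w+1)(w+2))$. These bounds add up to $\delta$ over $w\ge0$. So, with probability at least $1-\delta$, the final list satisfies $\operatorname{vol}S_W\le(1+\varepsilon)\operatorname{vol}S$.

If the system has $k_0$ nonredundant constraints, at most $(k_0+1)N(k_0)$ searches are made. The rule needs neither a prior distribution nor knowledge of $k_0$. The factor $1/d$ in (20) cannot be avoided: a facet of a cube has hitting probability $1/(2d)$, and its deletion makes the region unbounded.

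## 6. Concluding remarks

A subsystem that satisfies (7) also carries a guarantee for every linear objective. With the origin at the centroid of $S_W$ and $\lambda=\log(r/(6ed))$, we have

$$S\subseteq S_W\subseteq(1+d/\lambda)\,S.$$

Indeed, let $a_i^Tx\le1$ be a constraint, and suppose that the maximum $\omega$ of $a_i^Tx$ over $S_W$ exceeds 1. Shrink $S_W\cap\{a_i^Tx\ge0\}$ towards a maximizer by the factor $1-1/\omega$. The image lies in $\{a_i^Tx\ge1\}$, so (F2) and (7) give $(1-1/\omega)^d\le e^{-\lambda}$. Hence $\omega\le1+d/\lambda$.

Our constants have not been optimized, and we report no computational experience. The guarantees require nearly uniform, independent points, so they do not apply to the successive iterates of a single short walk. Moreover, the algorithm of Section 2 may retain a constraint that is redundant in the full system, because such a constra int can stand in for many nonredundant ones.

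Two questions remain open. The first is whether the factor $\log(2/\varepsilon)$ in Theorem 4 can be removed. The second is whether a comparable result holds when the system is exponentially large and is accessible only through the constraints hit by search directions.

## References

P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoretical Computer Science* 237 (2000) 123–134.

I. Bárány, M. Katchalski and J. Pach, "Quantitative Helly-type theorems," *Proceedings of the American Mathematical Society* 86 (1982) 109–114.

A. Barvinok, "Thrifty approximations of convex bodies by polytopes," *International Mathematics Research Notices* (2014) 4341–4356.

J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics* 3 (1981) 1–8.

H.C.P. Berbee, C.G.E. Boender, A.H.G. Rinnooy Kan, C.L. Scheffer, R.L. Smith and J. Telgen, "Hit-and-run algorithms for the identification of nonredundant linear inequalities," *Mathematical Programming* 37 (1987) 184–207.

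D. Bertsimas and S. Vempala, "Solving convex programs by random walks," *Journal of the ACM* 51 (2004) 540–556.

S. Bobkov and M. Madiman, "The entropy per coordinate of a random vector is highly constrained under convexity conditions," *IEEE Transactions on Information Theory* 57 (2011) 4940–4954.

C. Borell, "Convex measures on locally convex spaces," *Arkiv för Matematik* 12 (1974) 239–252.

S. Brazitikos, "Brascamp–Lieb inequality and quantitative versions of Helly's theorem," *Mathematika* 63 (2017) 272–291.

B. Carl and A. Pajor, "Gelfand numbers of operators with values in a Hilbert space," *Inventiones Mathematicae* 94 (1988) 479–504.

K.L. Clarkson, "Algorithms for polytope covering and approximation," in: *Proceedings of the Third Workshop on Algorithms and Data Structures* (Springer, Berlin, 1993) 246–252.

K.L. Clarkson, "More output-sensitive geometric algorithms," in: *Proceedings of the 35th Symposium on Foundations of Computer Science* (1994) 695–702.

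T.M. Cover and J.A. Thomas, *Elements of Information Theory*, 2nd edition (Wiley, Hoboken, 2006).

M. Fradelizi, "Sections of convex bodies through their centroid," *Archiv der Mathematik* 69 (1997) 515–522.

M. Fradelizi and O. Guédon, "A generalized localization theorem and geometric inequalities for convex bodies," *Advances in Mathematics* 204 (2006) 509–529.

E.D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Mathematics of the USSR-Sbornik* 64 (1989) 85–96.

M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988).

Y. Kook and S.S. Vempala, "Spectral gaps of hit-and-run and coordinate hit-and-run," arXiv:2608.16878 (2026).

L. Lovász and S. Vempala, "Hit-and-run from a corner," *SIAM Journal on Computing* 35 (2006) 985–1005.

L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures and Algorithms* 30 (2007) 307–358.

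S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM Journal on Computing* 44 (2015) 1573–1582.

M. Naszódi, "Proof of a conjecture of Bárány, Katchalski and Pach," *Discrete and Computational Geometry* 55 (2016) 243–248.

G.L. Nemhauser, L.A. Wolsey and M.L. Fisher, "An analysis of approximations for maximizing submodular set functions I," *Mathematical Programming* 14 (1978) 265–294.

A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum* 34 (1973) 335–343.

S. Reisner, C. Schütt and E. Werner, "Dropping a vertex or a facet from a convex polytope," *Forum Mathematicum* 13 (2001) 359–378.

C.A. Rogers and G.C. Shephard, "The difference body of a convex body," *Archiv der Mathematik* 8 (1957) 220–233.

Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *Journal of the American Statistical Association* 62 (1967) 626–633.

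J.D. Vaaler, "A geometric inequality with applications to linear forms," *Pacific Journal of Mathematics* 83 (1979) 543–553.

P.M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Mathematical Programming* 73 (1996) 291–341.
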